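\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\np}{\nabla_{\!p}}
\newcommand{\tp}{\tilde{\pi}}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimal position-dependent friction for underdamped Langevin sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

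\begin{document}
\maketitle

\begin{abstract}
The asymptotic variance of an observable under underdamped Langevin dynamics is studied as a function of a position-dependent friction matrix. We prove an exact formula for the difference between the variances at any two frictions. It holds for every smooth positive bounded target density and every square integrable observable with finite asymptotic variance. It gives sharp two-sided bounds and a globally convergent expansion, whose first-order part is the gradient formula of Chak, Kantas, Leli\`evre and Pavliotis. When the eigenvalues of the friction are kept between two positive constants, an optimal friction exists, and an iteration without step size approaches stationarity at a rate independent of the target, the observable and the dimension. Without this constraint, and under the assumptions of those authors on the potential, the infimum of the variance is zero for every smooth square integrable observable in dimension at least two. This fails in dimension one.
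\end{abstract}

\tableofcontents

\section{Introduction}
Consider the problem of computing the mean $\pi(f)$ of an observable $f$ under a probability measure $\pi\propto e^{-U}$ on $\R^n$. A standard estimator is the time average $\pi_T(f)=\frac1T\int_0^Tf(q_t)dt$ along the underdamped Langevin dynamics
\begin{equation}\label{sde}
dq_t=p_t\,dt,\qquad dp_t=-\nabla U(q_t)\,dt-\Gamma(q_t)p_t\,dt+\sqrt{2\Gamma(q_t)}\,dW_t .
\end{equation}
Here $W$ is a standard Wiener process and the friction $\Gamma$ takes values in the symmetric positive definite matrices. A constant mass matrix can be reduced to the identity by a linear change of variables. The measure $\tp=\pi\otimes\mathcal N(0,I_n)$ is invariant whatever the friction, so $\Gamma$ may be chosen to reduce the asymptotic variance $\sigma^2(\Gamma)=\lim_{T\to\infty}T\operatorname{Var}\pi_T(f)$.

Chak, Kantas, Leli\`evre and Pavliotis \cite{CKLP} proposed to do this by gradient descent. Their main formula\footnote{Numbering and hypotheses are quoted from the arXiv version of \cite{CKLP}.} \cite[Theorem 3.4]{CKLP} is
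\begin{equation}\label{grad}
d\sigma^2(\Gamma).\delta\Gamma=-2\int(\np\phi)^\top\delta\Gamma\,\np\tilde\phi\,d\tp ,
\end{equation}
where $\phi$ solves the Poisson equation for $f$ and $\tilde\phi(q,p)=\phi(q,-p)$. It is proved for constant frictions, for continuous $f$ of polynomial growth, and for smooth $U\ge0$ with
\begin{equation}\label{old}
\sup|D^2U|<\infty,\qquad q\cdot\nabla U\ge\beta_1U+\beta_2|q|^2+\alpha\quad(\beta_1,\beta_2>0,\ \alpha\in\R).
\end{equation}
The extension to position-dependent friction, whose form they anticipate, and the well-posedness of the optimisation problem are left for future work in \cite[Sections 7.3 and 7.5]{CKLP}.

Ergodicity of \eqref{sde} with smooth variable friction is proved in \cite{SLD}. Lim and Tao \cite{LT} showed that $\Gamma=2\sqrt{D^2U}$ accelerates convergence for a class of strongly convex potentials. Leimkuhler and Whalley \cite{LW} study numerically frictions that are strong in selected, position-dependent directions. For constant scalar friction, Ye, Wang and Zhang \cite{YWZ} bound $\sigma^2$ explicitly under a Poincar\'e inequality and a lower bound on $D^2U$. These works do not minimise $\sigma^2$ over variable frictions.

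We prove the following.
\begin{enumerate}
\item Formula \eqref{grad} is the infinitesimal case of an exact identity between any two frictions, which need only be measurable, bounded and uniformly positive. Neither \eqref{old} nor a spectral gap is required: it is enough that $f\in L^2(\pi)$ has finite asymptotic variance at one friction. The identity comes with a globally convergent expansion and sharp two-sided bounds (Theorem~\ref{main} and Corollary~\ref{cosh}).
\item Under a constraint $\mu I_n\le\Gamma\le\nu I_n$ there is a minimiser, and there is a descent iteration whose rate depends only on $\nu/\mu$ (Theorem~\ref{box}).
\item Without the constraint, $\inf_\Gamma\sigma^2(\Gamma)=0$ for every potential satisfying \eqref{old} and every smooth $f\in L^2(\pi)$, provided that $n\ge2$ (Theorem~\ref{zero}). The statement is false for $n=1$ (Proposition~\ref{oned}).
\end{enumerate}
In \cite[Section 4.2]{CKLP} the infimum is shown to vanish for $f=\alpha\cdot\nabla U$ and for odd polynomials of a one-dimensional Gaussian. Constant frictions cannot achieve this in general. For the standard Gaussian and $f=|q|^2/2$, their minimum variance is $n$.

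\subsection{Outline of approach}
The description here is formal. Let $\phi$ and $\psi$ solve the Poisson equation at $\Gamma$ and $\Gamma'$, and split both into even and odd parts in $p$. Pairing the even part of the first equation with the odd part of the second eliminates the Hamiltonian terms and leaves
\begin{equation}\label{master}
\tfrac12\sigma^2(\Gamma')=\int(\np\phi^\ev)^\top\Gamma\,\np\psi^\ev\,d\tp+\int(\np\phi^\od)^\top\Gamma'\,\np\psi^\od\,d\tp .
\end{equation}
Exchanging $\Gamma$ and $\Gamma'$ and subtracting gives the exact version of \eqref{grad}. The Cauchy--Schwarz inequality gives the two-sided bounds.

In the upper bound, $\phi^\od$ can be replaced by $p\cdot v(q)$ for any vector field with $\nabla\cdot(\pi v)=-\pi\,(f-\pi(f))$. Taking the friction very large across $v$, and tuning it along $v$, leads to
\[
\inf_\Gamma\sigma^2(\Gamma)\le4\int\big|v\cdot\nabla|v|\big|\,d\pi .
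\]
We therefore need a field with prescribed divergence whose length is nearly constant along its own flow lines. For $n\ge2$, a large constant length is obtained by making the flow lines zigzag. Simply smoothing the corners would shorten the field there, so the corners are instead rounded along concentric circular arcs.

Section~\ref{setting} contains the framework and the central limit theorem. The main formula is stated in Section~\ref{formula} and applied to the optimisation problem in Section~\ref{optim}. Section~\ref{quad} shows by Gaussian examples where the results are sharp. The longer proofs are collected in Section~\ref{proofs}, and Section~\ref{discussion} discusses the origin of the methods and the remaining questions.

\section{Setting}\label{setting}
The following assumption is in force throughout.
\begin{assumption}\label{as1}
$U\in C^\infty(\R^n)$, $U\ge0$ and $e^{-U}$ is integrable. The observable $f=f(q)$ is a nonzero element of $L^2(\pi)$ with $\pi(f)=0$.
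\end{assumption}
Let $\G$ be the set of measurable maps $\Gamma$ from $\R^n$ to the symmetric positive definite matrices such that $\Gamma$ and $\Gamma^{-1}$ are bounded. It is an open subset of the space of symmetric matrix fields in $L^\infty$.

\subsection{Preliminaries and notation}
The symbols $\pi$ and $\tp$ also denote the densities. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\tp)$, and $\|y\|_\Gamma^2=\ip y{\Gamma y}$. For matrices, $A:B=\Tr(A^\top B)$ and $|A|$ is the operator norm. For a vector field, $(Dv)_{ij}=\partial_jv_i$. Put
\[
\np^*J=p\cdot J-\np\cdot J,\qquad \nabla^*v=-\pi^{-1}\nabla\cdot(\pi v),\qquad \A=p\cdot\nabla_{\!q}-\nabla U\cdot\np ,
\]
so that the formal generator of \eqref{sde} is $\LL_\Gamma=\A-\np^*\Gamma\np$. For a field $v=v(q)$,
\begin{equation}\label{linear}
\A(p\cdot v)=\np^*(Dv\,p)-\nabla^*v .
\end{equation}
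Let $\V=\{w\in L^2:\np w\in L^2\}$. Its dual is $\V'\supset L^2$, and the duality is again written $\ip\cdot\cdot$. Let $\W=\{w\in\V:\A w\in\V'\}$ with the graph norm, derivatives being distributional.

For a function $w$, set $\tilde w(q,p)=w(q,-p)$, $w^\ev=(w+\tilde w)/2$ and $w^\od=(w-\tilde w)/2$. By parity, the momentum gradients of an even and an odd function are orthogonal against any matrix field depending on $q$ alone. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{gauss}
\|w^\od\|\le\|\np w^\od\| .
\end{equation}

\subsection{Resolvent equation and central limit theorem}
The first lemma is of a standard type, cf.\ \cite{AAMN}. It is proved in Section~\ref{proofs} for completeness.
\begin{lemma}\label{gen}
For $w,w'\in\W$ we have $\ip{\A w}{w'}=-\ip{\A w'}w$. For $\Gamma\in\G$ and $\lambda>0$, the map $\lambda-\LL_\Gamma:\W\to\V'$ is bijective and
\begin{equation}\label{energy}
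\ip{(\lambda-\LL_\Gamma)w}{w}=\lambda\|w\|^2+\|\np w\|_\Gamma^2 .
\end{equation}
The restriction $L_\Gamma$ of $\LL_\Gamma$ to $\{w\in\W:\LL_\Gamma w\in L^2\}$ generates a contraction semigroup $(P_t)$ on $L^2$. If $\Gamma$ is smooth, then \eqref{sde} does not explode, $(P_t)$ is its transition semigroup, and $\tp$ is invariant and ergodic.
\end{lemma}
For $\Gamma\in\G$ define
\begin{equation}\label{defvar}
\sigma^2(\Gamma)=\limsup_{T\to\infty}s_T,\qquad s_T=2\int_0^T\Big(1-\frac tT\Big)\ip f{P_tf}\,dt .
\end{equation}
For smooth $\Gamma$, $s_T=T\operatorname{Var}\pi_T(f)$ under the stationary law.

Under Assumption~\ref{as1} the Poisson equation need not be solvable in $L^2$, so we work with $\phi_\lambda=(\lambda-L_\Gamma)^{-1}f$. Momentum reversal preserves $\W$, anticommutes with $\A$ and commutes with $\np^*\Gamma\np$. Hence
\begin{align}
\lambda\phi_\lambda^\ev+\np^*\Gamma\np\phi_\lambda^\ev&=f+\A\phi_\lambda^\od,\label{even}\\
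\lambda\phi_\lambda^\od+\np^*\Gamma\np\phi_\lambda^\od&=\A\phi_\lambda^\ev.\label{odd}
\end{align}
Whenever a second friction $\Gamma'\in\G$ is present, we write $\psi_\lambda=(\lambda-L_{\Gamma'})^{-1}f$.

\begin{lemma}\label{pair}
If $f+\A w=\np^*J+r$ with $w\in\W$ and $J,r\in L^2$, then
\begin{equation}\label{pair1}
\ip f{\phi_\lambda}=\ip J{\np\phi_\lambda^\ev}+\ip{\np w}{\Gamma\np\phi_\lambda^\od}+\ip r{\phi_\lambda^\ev}+\lambda\ip w{\phi_\lambda^\od}.
\end{equation}
In particular, for all $\Gamma,\Gamma'\in\G$ and $\lambda,\lambda'>0$,
\begin{equation}\label{pair2}
\ip f{\psi_{\lambda'}}=\ip{\np\phi_\lambda^\ev}{\Gamma\np\psi_{\lambda'}^\ev}+\ip{\np\phi_\lambda^\od}{\Gamma'\np\psi_{\lambda'}^\od}+\lambda\ip{\phi_\lambda^\ev}{\psi_{\lambda'}^\ev}+\lambda'\ip{\phi_\lambda^\od}{\psi_{\lambda'}^\od}.
\end{equation}
\end{lemma}
\begin{proof}
Pair the hypothesis with $\phi_\lambda^\ev$, and evaluate $-\ip{\A w}{\phi_\lambda^\ev}=\ip{\A\phi_\lambda^\ev}w$ by \eqref{odd}. This gives \eqref{pair1}. For \eqref{pair2}, apply \eqref{pair1} at $(\Gamma',\lambda')$ to the decomposition \eqref{even}.
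\end{proof}

The next theorem adapts the parity argument of Papanicolaou and Varadhan \cite{PV}, see also \cite{KLO}. Its proof is in Section~\ref{proofs}.
\begin{theorem}\label{clt}
For $\Gamma\in\G$, $\sigma^2(\Gamma)=\lim_{\lambda\to0}2\ip f{\phi_\lambda}\in(0,\infty]$. If $\sigma^2(\Gamma)<\infty$, then $s_T\to\sigma^2(\Gamma)$, $\lambda\|\phi_\lambda\|^2\to0$, and $\np\phi_\lambda$ converges in $L^2$ to a field, denoted $\np\phi$, with
\[
\sigma^2(\Gamma)=2\|\np\phi\|_\Gamma^2 .
\]
If moreover $\Gamma$ is smooth, then $\sqrt T\pi_T(f)$ converges in distribution to $\mathcal N(0,\sigma^2(\Gamma))$ under the stationary law. If $-L_\Gamma\phi=f$ has a solution, then $\sigma^2(\Gamma)<\infty$ and $\np\phi$ is the momentum gradient of that solution.
\end{theorem}
We denote the limits of $\np\tilde\phi_\lambda$, $\np\phi_\lambda^\ev$ and $\np\phi^\od_\lambda$ by $\np\tilde\phi$, $\np\phi^\ev$ and $\np\phi^\od$, and likewise for $\psi$. By the last assertion, this agrees with the notation of \cite{CKLP} in their setting.

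\section{Finite changes of $\sigma^2$}\label{formula}
\subsection{The main formula}
When $\sigma^2(\Gamma)<\infty$, let $E(q)$ and $O(q)$ be the averages over $p\sim\mathcal N(0,I_n)$ of $\np\phi^\ev\otimes\np\phi^\ev$ and $\np\phi^\od\otimes\np\phi^\od$. These matrices are positive semidefinite, and $\sigma^2(\Gamma)=2\int\Gamma:(O+E)\,d\pi$. For $\Gamma'\in\G$ put
\begin{align*}
\Phi^+_\Gamma(\Gamma')&=2\int\big(\Gamma':O+\Gamma(\Gamma')^{-1}\Gamma:E\big)\,d\pi,\\
\Phi^-_\Gamma(\Gamma')&=2\int\big(\Gamma':E+\Gamma(\Gamma')^{-1}\Gamma:O\big)\,d\pi .
\end{align*}
Both functions involve the dynamics at $\Gamma$ only, and both equal $\sigma^2(\Gamma)$ at $\Gamma'=\Gamma$.

\begin{theorem}\label{main}
Under Assumption~\ref{as1}, suppose that $\sigma^2$ is finite at one point of $\G$. Then it is finite on $\G$, and the following hold for all $\Gamma,\Gamma'\in\G$.
\begin{enumerate}
\item[(i)] The change in asymptotic variance is
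\begin{equation}\label{exact}
\sigma^2(\Gamma')-\sigma^2(\Gamma)=-2\int(\np\psi)^\top(\Gamma'-\Gamma)\np\tilde\phi\,d\tp .
\end{equation}
\item[(ii)] Let $B=\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$ and $Y=(B-I_n)(B+I_n)^{-1}$, so that $\|Y\|_\infty<1$. There is a linear contraction $\mathcal R$ of $L^2(\tp;\R^n)$, depending only on $U$ and $\Gamma$, such that
\begin{equation}\label{series}
\sigma^2(\Gamma')=\sigma^2(\Gamma)-\sum_{k=0}^\infty4\ip{\Gamma^{1/2}\np\tilde\phi}{Y(\mathcal RY)^k\,\Gamma^{1/2}\np\phi}.
\end{equation}
The term of index $k$ is at most $2\sigma^2(\Gamma)\|Y\|_\infty^{k+1}$ in modulus. In particular $\sigma^2$ is real analytic on $\G$, and its Fr\'echet derivative is \eqref{grad}, that is,
\begin{equation}\label{grad2}
d\sigma^2(\Gamma).\delta\Gamma=2\int\delta\Gamma:(O-E)\,d\pi .
\end{equation}
\item[(iii)] The variance at $\Gamma'$ satisfies
\begin{equation}\label{bounds}
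\frac{\sigma^2(\Gamma)^2}{\Phi_\Gamma^-(\Gamma')}\le\sigma^2(\Gamma')\le\Phi_\Gamma^+(\Gamma').
\end{equation}
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{proofs}. In the setting of \cite{CKLP} the Poisson equation is solvable \cite[Theorem 2.3]{CKLP}, so their Theorem 3.4 is contained in (ii).

\subsection{Bounds from the first derivative}
The value and the derivative at one friction control $\sigma^2$ along a whole curve, with constants that do not depend on $U$, $f$ or $n$.
\begin{corollary}\label{cosh}
In the setting of Theorem~\ref{main}, let $H(q)$ be a measurable symmetric matrix field with $|H|\le1$. Put $s(t)=\sigma^2(\Gamma^{1/2}e^{tH}\Gamma^{1/2})$ and $\kappa=s'(0)/s(0)$. Then $|\kappa|\le1$ and, for all $t\in\R$,
\[
\frac1{\cosh t-\kappa\sinh t}\le\frac{s(t)}{s(0)}\le\cosh t+\kappa\sinh t .
\]
\end{corollary}
\begin{proof}
The bound on $\kappa$ follows from \eqref{grad2} and $O,E\ge0$. Convexity of $x\mapsto e^{\pm tx}$ on $[-1,1]$ gives $e^{\pm tH}\le(\cosh t)I_n\pm(\sinh t)H$. Therefore $\Phi^\pm_\Gamma(\Gamma^{1/2}e^{tH}\Gamma^{1/2})\le s(0)(\cosh t\pm\kappa\sinh t)$, and \eqref{bounds} applies.
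\end{proof}
Both inequalities are sharp, see Section~\ref{quad}.

\section{Minimisation over $\Gamma$}\label{optim}
\subsection{Frictions with prescribed bounds}
Fix $0<\mu<\nu$ and let $\Lambda=\nu/\mu$. Let $\mathcal S$ be a nonempty, convex and weak-$*$ closed subset of $\{\Gamma\in\G:\mu I_n\le\Gamma\le\nu I_n\}$. Examples are this whole set and its constant, diagonal or scalar elements. The relative first-order gain available at $\Gamma\in\mathcal S$ is
\[
\Delta(\Gamma)=\max_{\Gamma'\in\mathcal S}\frac{d\sigma^2(\Gamma).(\Gamma-\Gamma')}{\sigma^2(\Gamma)}\ge0 .
\]
It vanishes exactly at the stationary points of the constrained problem.

\begin{theorem}\label{box}
In the setting of Theorem~\ref{main}, $\sigma^2$ is weak-$*$ continuous on $\mathcal S$ and attains its minimum there. For every $\Gamma_0\in\mathcal S$ the iteration
\begin{equation}\label{mm}
\Gamma_{k+1}\in\operatorname*{argmin}_{\Gamma'\in\mathcal S}\Phi^+_{\Gamma_k}(\Gamma')
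\end{equation}
is well defined, $\sigma^2(\Gamma_k)$ is nonincreasing, and
\[
\sum_{k=0}^\infty\Delta(\Gamma_k)^2\le4\Lambda^2\log\Lambda .
\]
Every weak-$*$ limit point $\Gamma$ of $(\Gamma_k)$ satisfies $\Delta(\Gamma)=0$.
\end{theorem}
The proof is in Section~\ref{proofs}. For position-dependent scalar friction, the step \eqref{mm} multiplies the friction by $(\Tr E/\Tr O)^{1/2}$ at each point and truncates the result to $[\mu,\nu]$. For constant scalar friction, $E$ and $O$ are first averaged over $\pi$.

\subsection{Unconstrained frictions}
\begin{assumption}\label{as2}
$f=\nabla^*u$ for some $u\in C^\infty(\R^n;\R^n)$ with $|u|,|Du|\in L^2(\pi)$.
\end{assumption}
\begin{remark}\label{rem}
Assumption~\ref{as2} holds for every smooth centred $f\in L^2(\pi)$ if $\pi$ satisfies a Poincar\'e inequality and $D^2U\ge-KI_n$. Indeed, $\nabla^*\nabla F=f$ then has a solution with $F,\nabla F\in L^2(\pi)$, which is smooth by elliptic regularity. The integrated Bochner inequality
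\[
\int D^2F:D^2F\,d\pi\le\|\nabla^*\nabla F\|^2+K\|\nabla F\|^2
\]
extends to it from the core $C_c^\infty$, so $u=\nabla F$ will do. Both conditions follow from \eqref{old}, since $q\cdot\nabla U\ge|q|$ outside a ball implies a Poincar\'e inequality \cite{BBCG}.
\end{remark}

\begin{theorem}\label{zero}
Let $n\ge2$ and let Assumptions~\ref{as1} and~\ref{as2} hold. For every $\delta>0$ there is a smooth $\Gamma\in\G$, equal to $I_n$ outside a compact set, with $\sigma^2(\Gamma)<\delta$.
\end{theorem}

For a locally Lipschitz field $v$ on $\R^n$, define almost everywhere
\[
c[v]=\big|v\cdot\nabla|v|\big|=\frac{|v^\top Dv\,v|}{|v|},
\]
with $c[v]=0$ where $v=0$. This is a continuous function of $(v,Dv)$, and $c[v]\le|(v\cdot\nabla)v|\le|v||Dv|$. Call $v$ \emph{admissible} if $\nabla^*v=f$ and $|v|,|Dv|\in L^2(\pi)$. Theorem~\ref{zero} follows at once from the next two statements.

\begin{lemma}\label{trial}
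If $v$ is admissible, then $\sigma^2$ is finite on $\G$. Its infimum over smooth $\Gamma\in\G$ equal to $I_n$ outside a compact set is at most $4\int c[v]\,d\pi$.
\end{lemma}
\begin{proof}
Let $\tau=v/|v|$, with $\tau=e_1$ where $v=0$. Put
\[
b=Dv^\top\tau,\qquad X=Dv+b\tau^\top-\tau b^\top,\qquad \alpha=|\tau^\top Dv\,\tau| .
\]
Then $X^\top\tau=(b\cdot\tau)\tau$ has length $\alpha$, and $c[v]=\alpha|v|$. As $X-Dv$ is antisymmetric, \eqref{linear} gives $f+\A(p\cdot v)=\np^*(Xp)$. In particular $p\cdot v\in\W$. By \eqref{pair1}, \eqref{energy} and the Cauchy--Schwarz inequality,
\[
\ip f{\phi_\lambda}\le\|Xp\|_{\Gamma^{-1}}^2+\|v\|_\Gamma^2+\lambda\|v\|^2 .
\]
Hence, for every $\Gamma\in\G$,
\begin{equation}\label{trial1}
\sigma^2(\Gamma)\le2\int\big(v^\top\Gamma v+\Tr(X^\top\Gamma^{-1}X)\big)d\pi .
\end{equation}
For $0<\epsilon<1$, let $\gamma$ be $\alpha/|v|$ truncated to $[\epsilon,\epsilon^{-1}]$, with $\gamma=\epsilon^{-1}$ where $v=0$. Take
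\[
\Gamma=\gamma\,\tau\tau^\top+\epsilon^{-1}(I_n-\tau\tau^\top).
\]
The integrand in \eqref{trial1} is then at most
\[
\gamma|v|^2+\gamma^{-1}\alpha^2+\epsilon\,X:X\le2c[v]+\epsilon\,(|v|^2+\alpha^2+X:X),
\]
and the last bracket is integrable. This $\Gamma$ is an almost everywhere limit of smooth frictions that equal $I_n$ outside compact sets and have eigenvalues in $[\epsilon,\epsilon^{-1}]$. Along them the right side of \eqref{trial1} converges, by dominated convergence. It remains to let $\epsilon\to0$.
\end{proof}

\begin{prop}\label{field}
Under the assumptions of Theorem~\ref{zero}, the infimum of $\int c[v]\,d\pi$ over admissible fields is zero.
\end{prop}
The construction is given in Section~\ref{proofs}.

\section{Quadratic cases}\label{quad}
\subsection{Squared norm}
Let $U=|q|^2/2$ and $f=(|q|^2-n)/2$. For constant friction, $\sigma^2(\Gamma)=\frac12\Tr(\Gamma+\Gamma^{-1})\ge n$ by the computation in \cite[proof of Proposition 4.5]{CKLP}. With $H=I_n$, the upper bound of Corollary~\ref{cosh} is therefore an equality.

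For $n=2$ the fields of Proposition~\ref{field} can be written down. Let $R\ge1$, $r=|q|$, and $a(r)=\max(r,\min(R^2r,R))$. The spiral field
\[
v=\frac q2+\Big(\frac{a(r)^2}{r^2}-\frac14\Big)^{1/2}(-q_2,q_1)
\]
is admissible and has length $a(r)$. Thus $c[v]=ra'(r)/2$, which vanishes for $1/R<r<R$, and $\int c[v]\,d\pi=O(1/R)$.

\subsection{Product of two coordinates}
Let $n=2$, $N>3$, $U=\frac12(N^2+N)q_1^2+\frac12(N^2-N)q_2^2$ and $f=\sqrt{N^4-N^2}\,q_1q_2$. For constant $\Gamma=\gamma I_2$, substitution shows that the Poisson equation is solved by
\[
\phi=\frac{\gamma\sqrt{N^4-N^2}}{2N^2(1+\gamma^2)}\Big((\gamma^2+N^2)q_1q_2+\Big(\gamma+\frac N\gamma\Big)p_1q_2+\Big(\gamma-\frac N\gamma\Big)q_1p_2+p_1p_2\Big).
\]
Therefore
\[
\sigma^2(\gamma I_2)=\frac{\gamma(1+\gamma^2/N^2)}{1+\gamma^2}.
\]
As $N\to\infty$ this tends to $(\gamma+\gamma^{-1})^{-1}$, for which the lower bound of Corollary~\ref{cosh} is an equality. The derivative in $\gamma$ has the sign of $\gamma^4-(N^2-3)\gamma^2+N^2$, which has two simple positive roots. So there is a strict local minimum, although $\sigma^2\to0$ as $\gamma\to0$. The stationary points in Theorem~\ref{box} need not be global minimisers.

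\subsection{A cubic observable in one dimension}
\begin{prop}\label{oned}
Let $n=1$, $U=q^2/2$ and $f=q^3+q^2-q-1$. Then Assumption~\ref{as2} holds and $\sigma^2(\Gamma)\ge3$ for every $\Gamma\in\G$.
\end{prop}
\begin{proof}
We have $f=\nabla^*u$ with $u=q^2+q+1\ge3/4$, so $\sigma^2$ is finite by Lemma~\ref{trial}. Pair \eqref{even} with $h(q)$, where $h'\in C_c^\infty$, and let $\lambda\to0$. This gives $\ip{\np\phi^\od}{h'}=\ip u{h'}$, so the average of $\np\phi^\od$ over $p$ is $u$. Hence $\|\np\phi^\od\|_\Gamma^2\ge\frac9{16}\pi(\Gamma)$.

Next pair \eqref{even} with $(q^2+p^2)/2$, which $\A$ annihilates. In the limit, $\ip{\np\phi^\ev}{\Gamma p}=\ip f{q^2/2}=1$, so $\|\np\phi^\ev\|_\Gamma^2\ge1/\pi(\Gamma)$. Therefore $\sigma^2(\Gamma)\ge\frac98\pi(\Gamma)+2/\pi(\Gamma)\ge3$.
\end{proof}

\section{Proofs}\label{proofs}
\begin{proof}[Proof of Lemma~\ref{gen}]
We first show that $C_c^\infty$ is dense in $\W$. Let $\mathcal K=U+|p|^2/2+(1+|q|^2)^{1/2}$ and $\chi_R=\chi(\mathcal K/R)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. Then $\chi_R$ has compact support, and $|\A\chi_R|+|\np\chi_R|\le CR^{-1/2}$ because $|\A\mathcal K|,|\np\mathcal K|\le|p|\le\sqrt{2\mathcal K}$. Multiplication by $\chi_R$ is uniformly bounded on $\V$ and $\V'$, and converges strongly to the identity on both. Since $\A(\chi_Rw)=\chi_R\A w+w\A\chi_R$, we get $\chi_Rw\to w$ in $\W$.

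On a compact set the weight $\tp$ may be ignored. For a compactly supported $w\in\W$ and a mollifier $\varphi_\epsilon$, Friedrichs' commutator lemma gives $\A(\varphi_\epsilon*w)-\varphi_\epsilon*\A w\to0$ in $L^2$. So $\varphi_\epsilon*w\to w$ in $\W$, which proves density. The antisymmetry of $\A$ and \eqref{energy} now extend from $C_c^\infty$.

By \eqref{energy}, $\|(\lambda-\LL_\Gamma)w\|_{\V'}$ controls $\|w\|_\V$, and hence also $\|\A w\|_{\V'}$. So $\lambda-\LL_\Gamma$ is injective with closed range. If $w\in\V$ annihilates the range, then $\tilde w\in\W$ and $(\lambda-\LL_\Gamma)\tilde w=0$, so $w=0$. This proves bijectivity. The domain of $L_\Gamma$ contains $C_c^\infty$, and the Lumer--Phillips theorem provides $(P_t)$.

Now let $\Gamma$ be smooth. As $\LL_\Gamma\mathcal K$ is bounded above, \eqref{sde} does not explode. For $F\in C_c^\infty$, the function $w=(\lambda-L_\Gamma)^{-1}F$ is smooth by H\"ormander's theorem. Let $m=\|F\|_\infty/\lambda$. By density, $\ip{\A w}{(w-m)_+}=0$, so that
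\[
\lambda\|(w-m)_+\|^2\le\ip{F-\lambda m}{(w-m)_+}\le0 .
\]
The same holds for $-w$, so $w$ is bounded. It\^o's formula then gives $w=\mathbb E\int_0^\infty e^{-\lambda t}F(q_t,p_t)dt$, which identifies the semigroup. Invariance follows from $\ip{L_\Gamma w}1=0$. Finally, $L_\Gamma w=0$ implies $\np w=0$ and then $p\cdot\nabla_{\!q}w=0$, so $w$ is constant. This is ergodicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
Let $s_*=\liminf_{\lambda\to0}\ip f{\phi_\lambda}$. The quantity $2\ip f{\phi_\lambda}=\int_0^\infty\lambda^2Te^{-\lambda T}s_T\,dT$ is an average of $s_T$, so $\sigma^2(\Gamma)=\infty$ if $s_*=\infty$.

Suppose $s_*<\infty$. By \eqref{energy} and \eqref{gauss}, there is a sequence $\lambda\to0$ along which $\lambda\phi_\lambda\to0$ in $L^2$, while $\np\phi_\lambda$ and $\phi_\lambda^\od$ converge weakly to some $g$ and $w$, with $\|g\|_\Gamma^2\le s_*$. Passing to the limit in \eqref{pair2} with $\Gamma'=\Gamma$ gives
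\[
\ip f{\phi_{\lambda'}}=\ip g{\Gamma\np\phi_{\lambda'}}+\lambda'\ip w{\phi_{\lambda'}}\qquad\text{for every }\lambda'>0 .
\]
Together with \eqref{energy}, this yields, for every $\lambda>0$,
\[
\|\np\phi_\lambda-g\|_\Gamma^2+\lambda\|\phi_\lambda-w\|^2=\|g\|_\Gamma^2+\lambda\|w\|^2-\ip f{\phi_\lambda}.
\]
The upper limit of the right side as $\lambda\to0$ is $\|g\|_\Gamma^2-s_*\le0$. So both sides tend to zero. Thus $\np\phi_\lambda\to g$, $\lambda\|\phi_\lambda\|^2\to0$ and $\ip f{\phi_\lambda}\to\|g\|_\Gamma^2$. If $g$ were zero, then \eqref{gauss} would give $\phi_\lambda^\od\to0$, and \eqref{even} would give $f=0$.

To treat $s_T$, take $\lambda=1/T$ and $N_T=T^{-2}\int_0^TtP_t\,dt$. Integration by parts in $t$ shows that
\[
\int_0^T\Big(1-\frac tT\Big)P_tf\,dt=\phi_\lambda-N_T\phi_\lambda,\qquad L_\Gamma N_T=\frac{P_T}T-\frac1{T^2}\int_0^TP_t\,dt .
\]
Since $(\lambda-L_\Gamma)^*\tilde\phi_\lambda=f$, it follows that
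\[
\big|\tfrac12s_T-\ip f{\phi_\lambda}\big|=\big|\ip{\tilde\phi_\lambda}{(\lambda-L_\Gamma)N_T\phi_\lambda}\big|\le3\lambda\|\phi_\lambda\|^2\to0 .
\]

For smooth $\Gamma$ and the stationary process,
\[
\int_0^Tf(q_t)dt=\phi_\lambda(q_0,p_0)-\phi_\lambda(q_T,p_T)+\lambda\int_0^T\phi_\lambda\,dt+\int_0^T(\np\phi_\lambda)^\top\sqrt{2\Gamma}\,dW_t .
\]
This is It\^o's formula when $f$ is replaced by a function in $C_c^\infty(\R^{2n})$, and it extends by continuity in $L^2$. With $\lambda=1/T$, the right side differs from $\int_0^Tg^\top\sqrt{2\Gamma}\,dW_t$ by $o(\sqrt T)$ in $L^2(\mathbb P)$. The martingale central limit theorem and ergodicity give the convergence in distribution.

Lastly, if $-L_\Gamma\phi=f$, then $(\lambda-L_\Gamma)(\phi-\phi_\lambda)=\lambda\phi$. By \eqref{energy}, $\|\phi-\phi_\lambda\|\le\|\phi\|$ and $\|\np(\phi-\phi_\lambda)\|_\Gamma^2\le\lambda\|\phi\|^2$. So $s_*<\infty$ and $g$ is the momentum gradient of $\phi$.
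\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{pair2} with $\lambda'=\lambda$, \eqref{energy} and the Cauchy--Schwarz inequality, $\ip f{\psi_\lambda}\le C\ip f{\phi_\lambda}$ with $C$ depending only on $\Gamma$ and $\Gamma'$. So $\sigma^2$ is finite on $\G$. Theorem~\ref{clt} allows $\lambda\to0$ in \eqref{pair2}, which proves \eqref{master}. With the two frictions exchanged, it reads
\begin{equation}\label{master2}
\tfrac12\sigma^2(\Gamma)=\ip{\np\phi^\ev}{\Gamma'\np\psi^\ev}+\ip{\np\phi^\od}{\Gamma\np\psi^\od}.
\end{equation}
Subtract \eqref{master2} from \eqref{master}, and use $\np\tilde\phi=\np\phi^\ev-\np\phi^\od$ and parity. This gives (i).

By the Cauchy--Schwarz inequality for $\|\cdot\|_{\Gamma'}$, the right side of \eqref{master} is at most $\frac12(\Phi^+_\Gamma(\Gamma')\sigma^2(\Gamma'))^{1/2}$, and that of \eqref{master2} is at most $\frac12(\Phi^-_\Gamma(\Gamma')\sigma^2(\Gamma'))^{1/2}$. This gives (iii).

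For (ii), let $\mathcal T_\lambda=\Gamma^{1/2}\np(\lambda-\LL_\Gamma)^{-1}\np^*\Gamma^{1/2}$. By \eqref{energy}, $\|\mathcal T_\lambda y\|^2\le\ip y{\mathcal T_\lambda y}$, so $I-2\mathcal T_\lambda$ is a contraction. Let $\mathcal R$ be its limit in the weak operator topology along some sequence $\lambda\to0$. The two resolvent equations give
\begin{equation}\label{diff}
(\lambda-\LL_\Gamma)(\phi_\lambda-\psi_\lambda)=\np^*(\Gamma'-\Gamma)\np\psi_\lambda .
\end{equation}
Put $x=\Gamma^{1/2}\np\phi$ and $x'=\Gamma^{1/2}\np\psi$. As the gradients converge strongly, \eqref{diff} yields $2(x-x')=(I-\mathcal R)(B-I_n)x'$. This is the same as $2x=(I-\mathcal RY)(B+I_n)x'$. Hence
\[
(B-I_n)x'=2Y(I-\mathcal RY)^{-1}x .
\]
Inserting this in \eqref{exact} and expanding the inverse gives \eqref{series}. The bound on the terms follows from $\|\np\tilde\phi\|_\Gamma^2=\|\np\phi\|_\Gamma^2=\sigma^2(\Gamma)/2$. The map $\Gamma'\mapsto Y(I-\mathcal RY)^{-1}$ is analytic on $\G$, and it equals $\frac12(B-I_n)+O(\|B-I_n\|_\infty^2)$ near $\Gamma$. This gives \eqref{grad}, and \eqref{grad2} follows by parity.
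\end{proof}

The proof of Theorem~\ref{box} uses two known estimates. The first is the inequality of Ne\v cas \cite{Necas}: on a ball $D$, a function $h\in L^2(D)$ with zero integral satisfies $\|h\|_{L^2(D)}\le C\|\nabla h\|_{H^{-1}(D)}$. The second is the averaging lemma of DiPerna and Lions \cite{DL}: if functions $h_k$ are supported in a fixed compact set and bounded in $L^2(\R^{2n})$, and $p\cdot\nabla_{\!q}h_k$ is bounded in $L^2_qH^{-1}_p$, then $\int h_k\,dp$ is precompact in $L^2(\R^n)$.

\begin{lemma}\label{weak}
In the setting of Theorem~\ref{box}, let $\Gamma_k\to\Gamma$ weak-$*$ in $\mathcal S$. Let $g_k$ and $g$ be the fields $\np\phi$ at $\Gamma_k$ and $\Gamma$. Then $g_k\to g$ in $L^2$.
\end{lemma}
\begin{proof}
By \eqref{bounds}, $\sigma^2$ varies by a factor at most $\Lambda$ on $\mathcal S$. So $(g_k)$ is bounded in $L^2$. From \eqref{diff} with the frictions exchanged and \eqref{energy}, letting $\lambda\to0$,
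\[
\mu\|g_k-g\|^2\le\ip g{(\Gamma_k-\Gamma)g}-\ip{g_k}{(\Gamma_k-\Gamma)g}.
\]
The first term tends to zero. By density, it suffices to prove that $\ip{g_k}{(\Gamma_k-\Gamma)y}\to0$ for each $y\in C_c^\infty(\R^{2n};\R^n)$.

Let $w_k=(\lambda_k-L_{\Gamma_k})^{-1}f$, with $\lambda_k$ so small that $\|\np w_k-g_k\|\le1/k$. Since $\lambda_k\|w_k\|\le\|f\|$, the equation shows that $\A w_k$ is bounded in $\V'$. Let $\bar w_k(q)$ be the Gaussian average of $w_k$ in $p$, and let $D$ be a ball such that $D\times\R^n$ contains the support of $y$. For $h\in C_c^\infty(D;\R^n)$, \eqref{linear} gives
\[
\Big|\int\bar w_k\nabla\cdot(\pi h)\,dq\Big|=\big|\ip{\np w_k}{Dh\,p}+\ip{\A w_k}{p\cdot h}\big|\le C\|\pi h\|_{H^1(D)} .
\]
By the inequality of Ne\v cas, $\bar w_k-m_k$ is bounded in $L^2(D)$ for suitable constants $m_k$. Also $\|w_k-\bar w_k\|\le\|\np w_k\|$. Since $p\cdot\nabla_{\!q}=\A+\nabla U\cdot\np$, the averaging lemma applies to $h_k=(w_k-m_k)\,\partial_{p_i}(y_j\tp)$.

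Thus the functions $\int\partial_{p_i}w_k\,y_j\tp\,dp=-\int h_k\,dp$ are precompact in $L^1(D)$. Their integrals against $(\Gamma_k-\Gamma)_{ij}$ therefore tend to zero, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{box}]
The set $\mathcal S$ is weak-$*$ compact and metrisable. By Lemma~\ref{weak}, the maps $\Gamma\mapsto E$ and $\Gamma\mapsto O$ are continuous from $\mathcal S$ to $L^1(\pi)$. So $\sigma^2$ is continuous and has a minimiser. For the same reason, $\Gamma\mapsto d\sigma^2(\Gamma).(\Gamma-\Gamma')$ is continuous for each $\Gamma'$. The formula
\[
\tfrac12\Phi_\Gamma^+(\Gamma')=\|\np\phi^\od\|_{\Gamma'}^2+\sup_{y\in L^2}\big(2\ip{\Gamma\np\phi^\ev}y-\|y\|_{\Gamma'}^2\big)
\]
shows that $\Phi_\Gamma^+$ is lower semicontinuous, so \eqref{mm} is well defined.

Let $\Gamma=\Gamma_k$, let $\Gamma'$ attain the maximum in $\Delta=\Delta(\Gamma)$, and put $K=\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}$. The eigenvalues of $K$ lie in $[\Lambda^{-1}-1,\Lambda-1]$. Hence $\Delta\le\Lambda$ by \eqref{grad2} and, for $0\le t\le1$,
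\[
(I_n+tK)^{-1}=I_n-tK+t^2K^2(I_n+tK)^{-1}\le I_n-tK+t^2\Lambda^2I_n .
\]
By \eqref{bounds}, \eqref{mm} and \eqref{grad2},
\[
\sigma^2(\Gamma_{k+1})\le\Phi_\Gamma^+\big(\Gamma+t(\Gamma'-\Gamma)\big)\le\sigma^2(\Gamma_k)\,(1-t\Delta+t^2\Lambda^2).
\]
The choice $t=\Delta/(2\Lambda^2)$ gives $\Delta(\Gamma_k)^2\le4\Lambda^2\log\big(\sigma^2(\Gamma_k)/\sigma^2(\Gamma_{k+1})\big)$. The sum over $k$ telescopes, and $\sigma^2$ varies by a factor at most $\Lambda$ on $\mathcal S$. This proves the stated bound. In particular $\Delta(\Gamma_k)\to0$, and the continuity above gives $\Delta=0$ at every limit point.
\end{proof}

We turn to Proposition~\ref{field}. Fix an even convex $\vartheta\in C^\infty(\R)$ with $\vartheta(r)=|r|$ for $|r|\ge1$. Write points of $\R^n$ as $y=(y_1,y')$, and let $Q_\ell=\R\times(0,\ell)^{n-1}$. The next lemma says that a flat transition between two vectors $m-b$ and $m+b$ of equal length can be made at arbitrarily small cost per unit area.

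\begin{lemma}\label{wall}
Let $n\ge2$ and let $m,b,\xi\in\R^n$ satisfy $b\cdot m=b\cdot\xi=0$ and $\xi_1\ne0$. Put $V(y)=m+\vartheta'(\xi\cdot y)\,b$. For every $\delta>0$ there are $\ell\in\mathbb N$ and a Lipschitz field $Z$, compactly supported in $Q_\ell$, such that $\nabla\cdot Z=0$ and
\[
\int_{Q_\ell}c[V+Z]\,dy<\delta\,\ell^{n-1}.
\]
\end{lemma}
\begin{proof}
If $b=0$ or $\xi\cdot m=0$, then $(V\cdot\nabla)V=0$ and we take $Z=0$. Otherwise we may assume $|m|^2+|b|^2=1$ by homogeneity, and $\omega=\xi\cdot m/|m|>0$ by changing the signs of both $\xi$ and $b$.

Let $s=\xi\cdot y/\omega$ and $t=b\cdot y/|b|$. On each plane parallel to $m$ and $b$ these are Cartesian coordinates, and $\partial_s$, $\partial_t$ denote the derivatives along $m/|m|$ and $b/|b|$. For a function $\Psi$, the field
\[
\nabla^\perp\Psi=\partial_t\Psi\,\frac m{|m|}-\partial_s\Psi\,\frac b{|b|}
\]
is divergence free and tangent to these planes. So $c[\nabla^\perp\Psi]$ can be computed within each plane. We have $V=\nabla^\perp\Psi_V$ with $\Psi_V=|m|t-|b|\vartheta(\omega s)/\omega$. For $|s|\ge1/\omega$, the function $\Psi_V$ coincides with
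\[
\Psi_0(s,t)=|m|t-|b||s| ,
\]
which is concave and $1$-Lipschitz on $\R^2$.

\emph{Rounding the corners.} Let $0<\eta<1/8$. Below, $C$ is independent of $\eta$ and $\ell$. Choose a smooth nondecreasing $G$, equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[1-\eta,\infty)$, such that $G'$ is constant on $[2\eta,1-2\eta]$ and monotone on each side of this interval. For $j\in\mathbb Z$, let $d_j$ be the distance in $\R^2$ to the convex wedge $\{\Psi_0\ge j\}$. Define
\[
\Psi_1=j-G(d_j)\qquad\text{on }\{j-1\le\Psi_0\le j\}.
\]
Since $d_{j+1}\ge j+1-\Psi_0$, we have $\Psi_1=j$ within distance $\eta$ of $\{\Psi_0=j\}$, on both sides. The distance to a closed convex set has a gradient of unit length that is Lipschitz away from the set. Hence $\Psi_1$ has a Lipschitz gradient. The field $\nabla^\perp\Psi_1$ has length $G'(d_j)$ and is orthogonal to $\nabla d_j$. Therefore $c[\nabla^\perp\Psi_1]=0$.

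\emph{Returning to $\Psi_0$.} Suppose $|s|\ge1$ and $j-1\le\Psi_0\le j$. Moving a distance $j-\Psi_0$ along $\nabla\Psi_0$ does not cross $s=0$, so $d_j=j-\Psi_0$. Thus $\Psi_1=\Psi_0+\theta(\Psi_0)$ for $|s|\ge1$, where $\theta$ is the smooth $1$-periodic function with $\theta(-r)=r-G(r)$ for $0\le r\le1$. By the choice of $G$,
\begin{equation}\label{theta}
\|\theta\|_\infty+\int_0^1|\theta'|\le C\eta,\qquad\|\theta'\|_\infty+\int_0^1|\theta''|\le C .
\end{equation}
Let $\chi(s)$ be smooth, equal to $1$ for $|s|\le2$ and to $0$ for $|s|\ge3$. Put $\Psi_2=\Psi_0+\chi\,(\Psi_1-\Psi_0)$ and $v=\nabla^\perp\Psi_2$. Then $c[v]$ has period $1/|m|$ in $t$, and it vanishes outside the two strips $2\le|s|\le3$.

In each strip $\Psi_0$ is affine with unit gradient, so there are Cartesian coordinates $(l,r)$ with $r=\Psi_0$. In these coordinates $\Psi_2=r+\chi\theta(r)$, and the components $v_l,v_r$ of $v$ satisfy
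\[
|v_l|\le C,\qquad|v_r|\le C|\theta|,\qquad|\partial_lv|\le C(|\theta|+|\theta'|),\qquad|\partial_rv|\le C(1+|\theta''|).
\]
Hence $c[v]\le|(v\cdot\nabla)v|\le C(|\theta|+|\theta'|+|\theta\theta''|)$. By \eqref{theta}, the average of $c[v]$ over a period in $t$ is at most $C\eta$, for every $s$.

\emph{Cutting off.} Translating $Q_\ell\cap\{|s|\le3\}$ along $b$ by at most one period changes it by a set of volume $O(\ell^{n-2})$. So in $\int_{Q_\ell}c[v]\,dy$ we may replace $c[v]$ by its average in $t$, and
\[
\int_{Q_\ell}c[v]\,dy\le C\eta\,\ell^{n-1}+O_\eta(\ell^{n-2}).
\]
Let $\zeta(y')$ be smooth and compactly supported in $(0,\ell)^{n-1}$, equal to $1$ on $[1,\ell-1]^{n-1}$, with derivatives bounded independently of $\ell$. Set $Z=\nabla^\perp\big(\zeta\,(\Psi_2-\Psi_V)\big)$. The function $\Psi_2-\Psi_V$ has a Lipschitz gradient, is periodic in $t$ and vanishes for large $|s|$. As $\xi_1\ne0$, the field $Z$ is Lipschitz with compact support in $Q_\ell$.

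We have $V+Z=v$ over $(1,\ell-1)^{n-1}$. In the rest of $Q_\ell$, $c[V+Z]$ is bounded independently of $\ell$ and vanishes for large $|s|$, so it contributes $O_\eta(\ell^{n-2})$. Choose $\eta$ small and then $\ell$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{field}]
Fix $\delta>0$. We construct an admissible $v$ with $\int c[v]\,d\pi\le C\delta$, where $C$ now denotes constants depending only on $n$. The parameters $R,\rho,k,\delta',\epsilon$ are chosen in this order. The ball of radius $r$ about the origin is $B_r$.

\emph{Step 1: the length of the field.} Choose $R$ with $\int_{|u|^2>R}|u||Du|\,d\pi<\delta$. Let $h$ be smooth on $[0,\infty)$ and constant on $[0,R]$, with $0\le h'\le1$ and $h(r)\ge r+1$. The function $a=h(|u|^2)^{1/2}$ is smooth and satisfies
\begin{equation}\label{speed}
a^2\ge|u|^2+1,\qquad a\in L^2(\pi),\qquad\int a|\nabla a|\,d\pi<\delta .
\end{equation}
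Since $a^2\pi$ is integrable, there is $\rho\ge1$ with
\begin{equation}\label{radius}
\int_{\partial B_\rho}a^2\pi\,dS<\delta,\qquad\int_{|q|>\rho}|u||Du|\,d\pi<\delta .
\end{equation}

\emph{Step 2: a zigzag field of length $a$.} For a function $\Psi$ on $\R^n$, put
\[
v[\Psi]=u+\pi^{-1}(-\partial_2\Psi,\ \partial_1\Psi,\ 0,\dots,0).
\]
Then $\nabla^*v[\Psi]=f$. Moreover $|v[\Psi]|=a$ if, for either choice of sign,
\begin{equation}\label{hj}
\partial_1\Psi=\pi\Big(-u_2\pm\Big(a^2-(u_1-\pi^{-1}\partial_2\Psi)^2-\sum_{i\ge3}u_i^2\Big)^{1/2}\Big).
\end{equation}
By \eqref{speed}, the right side is smooth near $\partial_2\Psi=0$. Its values $\beta^\pm(q)$ at $\partial_2\Psi=0$ satisfy $\beta^-<0<\beta^+$ and $|\beta^\pm|\le2a\pi$.

We work in the cylinder $\{|q_1|\le\rho+1,\ |q'|\le\rho+1\}$. The Cauchy problem for \eqref{hj} with $\Psi=0$ on $\{q_1=r\}$ is noncharacteristic. By the method of characteristics and compactness, it has smooth solutions $\Psi_r^\pm$ for $|q_1-r|\le r_0$ and $|q'|\le\rho+1$, where $r_0>0$ and the $C^2$ bounds are uniform in $|r|\le\rho+2$. In particular,
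\begin{equation}\label{hjgrad}
\nabla\Psi_r^\pm=\beta^\pm e_1+O(|q_1-r|).
\end{equation}
For a large integer $k$, define
\[
\Psi=\min\big(\Psi^+_{j/k},\Psi^-_{(j+1)/k}\big)\qquad\text{for }j/k\le q_1\le(j+1)/k .
\]
By \eqref{hjgrad}, the difference of these two functions has a positive derivative in $q_1$. It is negative on the left face of the slab and positive on the right face, so it vanishes on a smooth graph over $q'$ inside the slab. The function $\Psi$ vanishes on both faces and is therefore continuous.

Call these graphs and the hyperplanes $\{q_1=j/k\}$ \emph{walls}. They are disjoint and finite in number, and away from them $\Psi$ is a smooth solution of \eqref{hj}. Near a wall, $\Psi$ is the minimum or the maximum of two smooth solutions. Write these as $\bar\Psi+d$ and $\bar\Psi-d$, for the signs $+$ and $-$ in \eqref{hj} respectively. Then $\Psi=\bar\Psi\pm|d|$ and the wall is $\{d=0\}$. For large $k$, \eqref{hjgrad} gives $0<|\nabla d|\le2\partial_1d\le Ca\pi$.

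For small $\epsilon$, let $\Psi_\epsilon$ be the smooth function obtained by replacing $|d|$ with $\epsilon\vartheta(d/\epsilon)$ near each wall. It differs from $\Psi$ only in the disjoint \emph{layers} $\{|d|\le\epsilon\}$. Near a wall,
\begin{equation}\label{layer}
v[\Psi_\epsilon]=m+\vartheta'(d/\epsilon)\,b,\qquad m=v[\bar\Psi],\quad b=\pm\pi^{-1}(-\partial_2d,\ \partial_1d,\ 0,\dots,0).
\end{equation}
Here $b\cdot\nabla d=0$. Also $b\cdot m=0$, because $|m+b|=|m-b|=a$.

Let $\chi$ be smooth, equal to $1$ on $B_{\rho+1/k}$ and to $0$ outside $B_{\rho+2/k}$, with $|D^i\chi|\le Ck^i$ for $i\le2$. The field $v_\epsilon=v[\chi\Psi_\epsilon]$ is admissible. It equals $u$ outside $B_{\rho+2/k}$, and by \eqref{radius} that region contributes at most $\delta$ to $\int c[v_\epsilon]\,d\pi$.

\emph{Step 3: the shell $S=B_{\rho+2/k}\setminus B_\rho$.} Let $k$ be large and $\epsilon$ small depending on $k$. By \eqref{hjgrad}, $|\Psi_\epsilon|\le Ca\pi/k$ and $|\nabla\Psi_\epsilon|\le Ca\pi$. Absorbing into $Cak$ the terms that are bounded independently of $k$ and $\epsilon$, we obtain on the cylinder
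\[
|v_\epsilon|\le Ca,\qquad|Dv_\epsilon|\le Ca\Big(k+\sum_{\text{walls}}\epsilon^{-1}\vartheta''(d/\epsilon)\,\partial_1d\Big).
\]
Consider a segment $[j/k,(j+1)/k]\times\{q'\}$. It meets three layers and $\int\vartheta''=2$, so the last bracket has integral at most $7$ on it. The function $a^2\pi$ varies by a factor at most $2$ along it. The segments that meet $S$ lie in $\{||q|-\rho|\le3/k\}$. Therefore
\[
\int_Sc[v_\epsilon]\,d\pi\le Ck\int_{||q|-\rho|\le3/k}a^2\pi\,dq\le C\delta
\]
for $k$ large, by \eqref{radius}. From now on $k$ is fixed.

\emph{Step 4: the walls inside the ball.} Fix a wall, and let $\Sigma$ be its intersection with the closed ball of radius $\rho+1/(2k)$. For $x\in\Sigma$, put
\[
V_x(y)=m(x)+\vartheta'(\nabla d(x)\cdot y)\,b(x).
\]
Given $\delta'>0$, Lemma~\ref{wall} provides for each $x$ a pair $(\ell,Z)$ with $\int_{Q_\ell}c[V_x+Z]\,dy<\delta'\ell^{n-1}$. This integral is continuous in $x$, so finitely many pairs serve all of $\Sigma$.

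Let $\ell$ now be the product of their side lengths. The field $V_x$ is invariant under translations orthogonal to $\nabla d(x)$. Placing such translates of the appropriate $Z$ side by side, we obtain divergence-free fields $Z_x$, compactly supported in $Q_\ell$, with
\begin{equation}\label{cell}
\int_{Q_\ell}c[V_x+Z_x]\,dy<\delta'\ell^{n-1}\qquad\text{for all }x\in\Sigma .
\end{equation}
Their supports and Lipschitz norms are bounded uniformly in $x$.

To each $x\in\Sigma$ with $x'\in\epsilon\ell\,\mathbb Z^{n-1}$, attach the \emph{cell} $x+\epsilon(Q_\ell\cap\{|y_1|<\ell'\})$. Here $\ell'$ is independent of $x$ and $\epsilon$, and so large that the cell contains $x+\epsilon\operatorname{supp}Z_x$ and the part of the layer above its base. Do this for every wall. For small $\epsilon$, the cells are disjoint, lie in $B_{\rho+1/k}$, and cover the layers within $B_\rho$ up to a null set. Define
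\[
v(q)=v_\epsilon(q)+\sum_{\text{cells}}\frac{\pi(x)}{\pi(q)}\,Z_x\Big(\frac{q-x}\epsilon\Big).
\]
Each added term is Lipschitz, has compact support and is annihilated by $\nabla^*$. So $v$ is admissible.

By \eqref{layer} and $d(x)=0$, the rescaled field $y\mapsto v(x+\epsilon y)$ on a cell differs from $V_x+Z_x$ by $O(\epsilon)$ in $W^{1,\infty}$, uniformly in $x$. Rescaling multiplies $c$ by $\epsilon$ and volumes by $\epsilon^{-n}$. By \eqref{cell} and the continuity of $c$, each cell contributes at most $2\delta'(\epsilon\ell)^{n-1}\sup\pi$ to $\int c[v]\,d\pi$ when $\epsilon$ is small. The bases of the cells of one wall are disjoint, have measure $(\epsilon\ell)^{n-1}$ and lie in $\{|q'|\le\rho+1\}$. The number of walls is fixed. Hence $\delta'$ can be chosen, independently of $\epsilon$ and $\ell$, so that all cells together contribute at most $\delta$.

Outside the cells $v=v_\epsilon$. In the remaining part of $B_\rho$ we have $|v|=a$, so $c[v]\le a|\nabla a|$, which contributes at most $\delta$ by \eqref{speed}. The remaining parts of the shell and of the exterior were estimated in Steps 2 and 3. Altogether $\int c[v]\,d\pi\le C\delta$.
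\end{proof}

\section{Discussion}\label{discussion}
\subsection{Relation to previous methodologies}
The use of $\tilde\phi$ as adjoint solution is taken from \cite{CKLP}. Andrieu and Livingstone \cite{AL} use the same kind of symmetry to compare asymptotic variances of processes that are reversible up to an involution. The resolvent approach to the central limit theorem is that of Kipnis and Varadhan \cite{KV}, and its combination with parity in the momentum goes back to \cite{PV}.

The bounds \eqref{bounds} and \eqref{trial1} are in the spirit of the dual variational principles for non-selfadjoint problems of Cherkaev and Gibiansky \cite{CG} and of Fannjiang and Papanicolaou \cite{FP}. Hairer and Pavliotis \cite{HP} give bounds in terms of the friction for the effective diffusivity in a periodic potential. The variational formula of \cite{HMW} for asymptotic variances assumes a sector condition, which \eqref{sde} does not satisfy. The variable $Y$ in \eqref{series} is the one used by Eyre and Milton \cite{EM} for composite materials, and \eqref{mm} is an instance of the majorise--minimise principle \cite{HL}.

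Zigzag solutions of eikonal equations are classical \cite{DM}. The rounding in Lemma~\ref{wall} resembles the cross-tie walls of micromagnetics \cite{ARS}, with the difference that here the length may vary freely across flow lines. Frictions that are much stronger in some position-dependent directions than in others appear in \cite{LW}, where the directions are derived from the force or from known stiff modes.

\subsection{Limitations and open questions}
The frictions of Theorem~\ref{zero} are stiff, and they are built from a field $u$ whose definition involves $\pi(f)$. The theorem therefore describes the optimisation problem and does not provide a practical sampler. It concerns one smooth observable. We do not know whether several arbitrary observables can be handled by a single friction, nor how fast the constrained minimum decreases as $\mu\to0$ and $\nu\to\infty$.

The iteration \eqref{mm} is analysed with exact $E$ and $O$. Their Monte Carlo estimation is not treated here. In particular, we do not extend the tangent process representation \cite[Theorem 3.5]{CKLP} to nonconvex potentials.

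\subsection{Conclusion}
The gradient formula \eqref{grad} holds for measurable position-dependent frictions whenever the asymptotic variance is finite, and it extends to an exact identity between any two frictions. With bounds on the eigenvalues, an optimal friction exists. Without them, in the setting of Theorem~\ref{zero}, the variance is positive at every friction and has infimum zero, so no optimal friction exists.

\end{document}
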